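# The Exact Complexity of Containment and Cautious Satisfiability for Recursive SHACL

Claude

*Autonomous unpublished manuscript*

## Abstract

SHACL is the W3C language for stating constraints on RDF graphs. Its specification gives no meaning to recursive constraints, and several semantics are in use. Pareti, Konstantinidis and Mogavero charted satisfiability and containment for the fragments generated by eight language features. For recursive documents, their decidability results cover only brave satisfiability, and they expected containment and cautious satisfiability to be undecidable even in very small fragments. We determine the exact complexity of these problems in every fragment, for filter-free documents over generalised RDF, on both finite and arbitrary graphs.

Under the cautious-partial and well-founded semantics, both problems are ExpTime-complete if the fragment has no cardinality or order constraints and does not combine property equality with sequence or transitive paths. In every other fragment, satisfiability is $\Sigma^1_2$-complete and containment is $\Pi^1_2$-complete ($\Sigma^0_1$- and $\Pi^0_1$-complete on finite graphs). Brave containment and both cautious-total problems have this maximal complexity in all fragments, already with one recursive shape. When all shape references are positive, they follow the same dichotomy as the cautious-partial problems.

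## 1. Introduction

A SHACL *document* describes the structure expected of an RDF graph by a set of *shapes*, each imposing a constraint on a set of target nodes. Two questions arise when documents are designed or optimised. *Satisfiability* asks whether some graph is valid for a document. *Containment* asks whether every graph valid for one document is valid for another. Each has a finite and an unrestricted version.

Shapes may refer to each other recursively. Validity is then defined through assignments of shapes to nodes, which may be *partial* or *total* [2]. One may require that some correct assignment meets the targets (*brave* validation) or that all do (*cautious* validation) [3]. Pareti, Konstantinidis and Mogavero [1] studied the four resulting semantics. Their fragments add to a base language any of the following: sequence ($\mathsf S$), zero-or-one ($\mathsf Z$), alternative ($\mathsf A$) and transitive ($\mathsf T$) paths, and disjointness ($\mathsf D$), equality ($\mathsf E$), order ($\mathsf O$) and cardinality ($\mathsf C$) constraints. Their main result is a decidability and complexity map for non-recursive documents and for brave satisfiability. They judged recursive containment and cautious satisfiability likely to be undecidable even under severe restrictions [1, §5.1].

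Oudshoorn [4] has since refined the results on brave-total satisfiability. The work closest to ours is that of Oudshoorn, Ortiz and Šimkus [5], on the $\mathcal{ALCIO}$ fragment, which is essentially the base language. They prove containment undecidable under the brave-total and stable semantics, and decidable in exponential time under the well-founded semantics [6]. Earlier, Bonatti and Peron [7] showed that fixpoints, inverses, nominals and functionality are undecidable in combination.

In this article we classify all the recursive problems set aside in [1]. Call a fragment *tame* if it is included in $\mathsf{SZATD}$ or in $\mathsf{ZADE}$. For filter-free documents over generalised RDF, we prove the following results, which Theorem 2 collects.

- In tame fragments, satisfiability and containment under the cautious-partial semantics are ExpTime-complete, on finite and on arbitrary graphs. The expectation of [1] thus fails for this semantics. The same holds under the well-founded semantics, which extends the upper bound of [5]. (Section 6.1)
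- In every other fragment, these problems are $\Sigma^1_2$- and $\Pi^1_2$-complete, and they are also undecidable on finite graphs. The constraint `sh:lessThanOrEquals` alone is enough. (Section 6.2)
- Brave containment and both cautious-total problems have these degrees already in the base language, with one recursive shape. For brave containment, the left-hand document can be empty. (Section 6.2)
- For documents with only positive shape references, containment under each of the five semantics is decidable exactly in the tame fragments. (Sections 6.1 and 6.2)

Our algorithm also decides brave satisfiability for tame fragments in ExpTime. The bounds stated in [1] are 2ExpTime for $\mathsf{SZATD}$ and NExpTime for $\mathsf{ZADE}$. We do not classify brave satisfiability outside the tame fragments.

## 2. Preliminaries

We fix a countably infinite set of *terms*. A *graph* is a finite or infinite set of triples of terms, with any term allowed in any position (*generalised RDF*). We write $R(a,b)$ for the triple $\langle a,R,b\rangle$. Terms carry decidable comparison relations $<$ and $\le$. Beyond this, we use only that $\le$ is antisymmetric, and reflexive on the integers.

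*Structures* are non-empty, have unary and binary predicates, and interpret distinct constants by distinct elements. Our upper bounds use two published results.

**Proposition 1** (Grädel and Walukiewicz [8]; Bárány and Bojańczyk [9]). *Satisfiability and finite satisfiability are in ExpTime for guarded fixpoint sentences of bounded width.*

We need this only for sentences without constants or equality whose subformulae have at most two free first-order variables.

**Proposition 2** (Ribes and Zalesskii [10]). *Let $H_0,\dots,H_k$ be finitely generated subgroups of a free group, and let $g\notin H_0\cdots H_k$. Then some homomorphism $\eta$ into a finite group satisfies $\eta(g)\notin\eta(H_0\cdots H_k)$.*

## 3. Recursive SHACL

### 3.1. Syntax

We use the grammar of [1] in variable-free notation. Brackets name the optional features.

$$\pi ::= R\mid R^-\mid \pi\cdot\pi\ [\mathsf S]\mid \mathrm{id}\cup\pi\ [\mathsf Z]\mid \pi\cup\pi\ [\mathsf A]\mid \pi^*\ [\mathsf T]$$

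$$\psi ::= \top\mid\{c\}\mid s\mid\neg\psi\mid\psi\wedge\psi\mid\exists\pi.\psi\mid \mathrm{disj}(\pi,R)\ [\mathsf D]\mid \mathrm{eq}(\pi,R)\ [\mathsf E]\mid \pi\bowtie R\ [\mathsf O]\mid\exists^{\ge n}\pi.\psi\ [\mathsf C]$$

Here $c$ is a constant and $s$ a shape name. Paths $\pi$ denote binary relations as usual, with $^*$ the reflexive transitive closure. The constraints $\mathrm{disj}(\pi,R)$ and $\mathrm{eq}(\pi,R)$ hold at a node if its sets of $\pi$-successors and $R$-successors are disjoint and equal, respectively. The constraint $\pi\bowtie R$ holds if $y\bowtie z$ for every $\pi$-successor $y$ and $R$-successor $z$.

Feature $\mathsf O$ allows ${\bowtie}\in\{<,\le,>,\ge\}$, and its W3C variant $\mathsf O'$ allows only $<$ and $\le$. A *fragment* is any set of features, and the empty set gives the *base language*. We use $\bot,\vee,\to,\leftrightarrow$ and $\forall\pi.\psi$ as abbreviations. As in [1, §7], filters are left out; see Remark 1.

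A *document* $M$ is a finite set of shapes. A shape consists of a definition $s\leftarrow\psi_s$ and a *target* $t_s$. The target is a possibly empty disjunction of constraints of the forms $\{c\}$, $\exists\mathtt{isA}.\{c\}$, $\exists R.\top$ and $\exists R^-.\top$. A shape is *recursive* if it refers to itself, directly or indirectly. An occurrence of a name is *positive* if it lies under an even number of negations. A document is *positive* if all its shape references are.

### 3.2. Semantics

Fix $M$ and a graph $G$. The *nodes* are those of $G$ together with the node targets of $M$. A *target pair* is a pair $(a,s)$ such that $t_s$ holds at $a$. An *assignment* is a pair $(T,N)$ of disjoint sets of node–shape pairs, read as true and false. It is *total* if $T\cup N$ contains every pair.

Let $\psi^+$ be obtained from $\psi$ by replacing each positive occurrence of a name $s$ by $s^+$ and each other occurrence by $\neg s^-$. Interpret the names $s^+$ by $T$ and the names $s^-$ by $N$. In the three-valued evaluation of [2], $\psi$ is true where $\psi^+$ holds and false where $(\neg\psi)^+$ holds. For arbitrary sets $T$ and $N$, put

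$$\Theta^+(T,N)=\{(a,s):\psi_s^+\text{ holds at }a\},\qquad \Theta^-(T,N)=\{(a,s):(\neg\psi_s)^+\text{ holds at }a\}.$$

The operator $\Theta=(\Theta^+,\Theta^-)$ is monotone. An assignment is *supported* if it is a fixpoint of $\Theta$, and *faithful* if in addition $T$ contains all target pairs.

**Definition 1** ([1]). $G$ is valid for $M$ under the *brave-partial* semantics if some assignment is faithful. It is valid under the *cautious-partial* semantics if, moreover, every supported assignment is faithful. The *brave-total* and *cautious-total* semantics are defined in the same way over total assignments.

Let $N(T)$ be the greatest $N$ with $N=\Theta^-(T,N)$. Then $G$ is valid under the *well-founded* semantics if the least $T$ with $T=\Theta^+(T,N(T))$ contains all target pairs.

The usual definition [5, 6] takes the least fixpoint of $(T,N)\mapsto(\Theta^+(T,N),U)$, where $U$ is the greatest set with $U\subseteq\Theta^-(T,N\cup U)$. The fixpoints of this map are exactly the pairs $(T,N(T))$ with $T=\Theta^+(T,N(T))$, so the two definitions agree. This nesting of fixpoints also underlies [5].

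The next lemma is standard. Its first part identifies the cautious-partial semantics with the Kripke–Kleene semantics [11, 12].

**Lemma 1.**

1. *$G$ is cautious-partial valid iff the first component of the least fixpoint of $\Theta$ contains all target pairs.*
2. *If $M$ is positive, then $\Theta^+(T,N)$ is a function $f(T)$ of $T$ alone. Under either brave semantics, $G$ is valid iff the greatest fixpoint of $f$ contains all target pairs. Under the other three semantics, $G$ is valid iff the least fixpoint of $f$ does.*

*Proof.* (1) The operator $\Theta$ preserves disjointness, so its least fixpoint is an assignment. This assignment is included in every supported one.

(2) Here $\Theta^-(T,N)$ is the complement of $f(\overline N)$. Hence the first component of a supported assignment is a fixpoint of $f$, and every fixpoint $T$ of $f$ gives a total supported assignment $(T,\overline T)$. The claims now follow from the definitions. ∎

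## 4. From SHACL Decision Problems to Fixpoint Sentences

All our upper bounds go through one logic.

**Definition 2.** A *fixpoint sentence* $\Phi$ consists of a constraint $\theta$ and one rule $Z\leftarrow\psi_Z$ for each of finitely many names. The names are divided into *least* names $\bar X$ and *greatest* names $\bar Y$. They occur only positively in $\theta$ and in the rule bodies. These constraints may also contain *free* unary predicates, with any polarity.

A structure interprets the relation names, constants and free predicates. Given values for $\bar X$, let $\bar Y(\bar X)$ be the greatest solution of the rules for $\bar Y$. Let $\bar X^*$ be the least solution of the rules for $\bar X$, with $\bar Y$ read as $\bar Y(\bar X)$. The structure is a *model* of $\Phi$ if $\theta$ holds at every element under $(\bar X^*,\bar Y(\bar X^*))$.

**Lemma 2.** *The following problems reduce in polynomial time to the existence of a countable model of a fixpoint sentence in the same fragment, and their finite versions reduce to the existence of a finite model:*

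1. *satisfiability and non-containment under the cautious-partial and well-founded semantics;*
2. *satisfiability and non-containment of positive documents under all five semantics;*
3. *satisfiability under the brave semantics.*

*Proof.* Up to isomorphism, a countable structure for the relation names and constants of the input is a graph with some additional isolated elements. A constraint at a node depends only on the connected component of that node. The additional elements therefore do not affect the least and greatest fixpoints of Section 3.2 on the other nodes.

For (1) and (2) we give sentences $\mathrm{Val}(M)$ and $\mathrm{Inv}(M)$ that hold in some expansion of the structure iff the graph is valid and invalid, respectively. Satisfiability is expressed by $\mathrm{Val}(M)$. Non-containment is expressed by conjoining $\mathrm{Val}(M_1)$ and $\mathrm{Inv}(M_2)$, with disjoint auxiliary symbols. Put $\tau=\bigwedge_s(t_s\to s^+)$. For a fresh relation $U$, the conjunct $\exists U.\varphi$ serves to say that $\varphi$ holds somewhere.

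*Cautious-partial.* $\mathrm{Val}$ has $\theta=\tau$ and the rules $s^+\leftarrow\psi_s^+$ and $s^-\leftarrow(\neg\psi_s)^+$, with all names least. In $\mathrm{Inv}$, the predicates $s^\pm$ are free and
$$\theta=\exists U.\neg\tau\wedge\bigwedge_s\big((\psi_s^+\to s^+)\wedge((\neg\psi_s)^+\to s^-)\big).$$
This is correct by Lemma 1, since a least fixpoint omits a pair iff some pre-fixpoint does.

*Well-founded.* $\mathrm{Val}$ is as before, except that the names $s^-$ are greatest. In $\mathrm{Inv}$, the $s^+$ are free and describe a set $T$. Write $\varphi^\circ$ for $\varphi$ with each $s^-$ replaced by $\neg\tilde s$, where the $\tilde s$ are least names with rules $\tilde s\leftarrow\neg((\neg\psi_s)^+)^\circ$. These rules define the complement of $N(T)$. Take
$$\theta=\exists U.\neg\tau\wedge\bigwedge_s\big((\psi_s^+)^\circ\to s^+\big).$$
All occurrences of $\tilde s$ are positive. The sentence says that $T$ omits a target pair and that $\Theta^+(T,N(T))\subseteq T$.

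*Positive documents.* By Lemma 1, only the brave semantics remain. In $\mathrm{Val}$, the $s$ are free and $\theta=\bigwedge_s((t_s\to s)\wedge(s\to\psi_s))$. In $\mathrm{Inv}$, least names with rules $s^-\leftarrow(\neg\psi_s)^+$ define the complement of the greatest fixpoint of $f$, and $\theta=\exists U.\bigvee_s(t_s\wedge s^-)$.

For (3), deleting triples whose relation name is not used in $M$ preserves validity. Let the $s^\pm$ be free. Assert $\tau$ everywhere. Assert disjointness, the fixpoint equations and, if required, totality at the elements that are node targets or are incident with a relation of $M$. ∎

## 5. From Walk Systems to Guarded Fixpoint Logic

Proposition 1 does not apply directly to fixpoint sentences. They contain constants, and disjointness constraints over regular paths can forbid cycles of any length. We isolate both difficulties in an intermediate problem.

**Definition 3.** A *walk system* consists of a finite non-empty set $Q$ of states, some of them *marked*, a set $I$ of pairs of distinct states, and a conjunction $\chi$ of sentences of the forms
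$$\forall x\,\alpha,\qquad \forall x\forall y\,(B(x,y)\to\beta),\qquad \forall x\,(\alpha\to\exists y\,B(x,y)),\qquad\exists x\,\alpha .$$
Here $B$ is a binary predicate, and $\alpha(x)$ and $\beta(x,y)$ are quantifier-free, with equality and constants allowed. The signature includes a binary predicate $E_{pq}$ for all $p,q\in Q$.

A *configuration* of a structure is a pair $(a,q)$ of an element and a state. There is a *step* $(a,p)\to(b,q)$ if $E_{pq}(a,b)$. A *model* of the system is a structure that satisfies $\chi$ and the following conditions:

- **(W1)** No infinite path of steps visits marked states infinitely often.
- **(W2)** There is no path from $(a,p)$ to $(a,q)$ with $(p,q)\in I$.

Both conditions pass to substructures. By the Löwenheim–Skolem theorem, a satisfiable system therefore has a countable model.

**Lemma 3.** *(Finite) satisfiability of a walk system reduces in exponential time to exponentially many instances of polynomial size without constants.*

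*Proof.* Let $K$ be the set of constants. For each $u\in K\times Q$, introduce unary predicates describing two sets of configurations, $\mathrm{From}_u$ and $\mathrm{To}_u$. Add conjuncts saying that:

- both sets contain $u$, $\mathrm{From}_u$ is closed under steps, and $\mathrm{To}_u$ is closed under reversed steps;
- no step leads from a marked configuration in $\mathrm{From}_u$ into $\mathrm{To}_u$;
- there are no $a$ and $(p,q)\in I$ with $(a,p)\in\mathrm{To}_u$ and $(a,q)\in\mathrm{From}_u$.

In a model, the actual reachability sets satisfy these conjuncts. Conversely, once they hold, it suffices to check (W1) and (W2) on paths that avoid $K$. For (W2) this is immediate. For (W1), a violating path that meets $K$ infinitely often contains a cycle through some $u$ and a marked configuration, which is excluded. Any other violating path has a suffix that avoids $K$.

Now enumerate the interpretations of all predicates on $K$, and check the structures with domain $K$ directly. For each interpretation, we describe the elements outside $K$ as follows. Split each quantifier into its instances in $K$ and a quantifier over the other elements. Replace ground atoms by their truth values, $x=c$ by falsity, and $B(c,x)$ and $B(x,c)$ by fresh unary predicates.

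The result has the permitted forms. In particular, a conjunct of the third form yields
$$\forall x\,\Big(\alpha\wedge\neg\bigvee_{c\in K}B(x,c)\to\exists y\,B(x,y)\Big),$$
together with $\exists y\,B(c,y)$ for each constant $c$ that satisfies $\alpha$ and has no witness in $K$. The models of the new system are exactly the non-constant parts of those models of the enlarged system that have the chosen interpretation on $K$. ∎

We next remove (W2) by passing to covering structures. The device of reversing edges inside strongly connected components comes from work on the profinite topology of free groups [13, 14].

**Lemma 4.** *(Finite) satisfiability of walk systems without constants reduces in polynomial time to the case $I=\emptyset$.*

*Proof.* Delete $I$. Add binary predicates $D_{pq}$ and the universal closures of
$$E_{pq}(x,y)\to D_{pq}(x,y),\qquad D_{pp}(x,x),\qquad \neg D_{pq}(x,x)\ \text{ for }(p,q)\in I,$$
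$$D_{pp'}(x,y)\wedge D_{p'q'}(y,y)\wedge D_{q'q}(y,x)\to D_{pq}(x,x).\tag{1}$$

Call a step $(a,p)\to(b,q)$ *reversible* if $D_{qp}(b,a)$. For the finite problem only, we also require that no infinite path has infinitely many irreversible steps. To express this, add states $Q\times\{0,1\}$ and mark those in $Q\times\{1\}$. Require each step $(a,p)\to(b,q)$ to induce steps $(a,(p,i))\to(b,(q,j))$ for both $i$, where $j=1$ iff the step is irreversible.

A model of the old system gives a model of the new one if $D$ is interpreted as reachability. Irreversible steps then leave a strongly connected component. In a finite structure, a path does this only finitely often.

Conversely, let $\mathfrak A$ be a model of the new system, with domain $A$. Let $\mathbb F$ be the free group with one generator $g_{ab}=g_{ba}^{-1}$ for each two-element subset $\{a,b\}$ of $A$, and put $g_{aa}=1$. The *value* of a path through the elements $a_0,\dots,a_n$ is $g_{a_0a_1}\cdots g_{a_{n-1}a_n}$. A *$D$-path* uses the predicates $D_{pq}$ in place of $E_{pq}$.

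*Claim. If $(p,q)\in I$, then no $D$-path from $(a,p)$ to $(a,q)$ has value $1$.*

By reflexivity and (1) with $y=x$, any segment that stays at one element contracts to a single edge. If a path of value $1$ ever changes element, its word contains adjacent letters $g_{cd}g_{dc}$. By (1), the corresponding segment contracts to one edge at $c$, and the value is unchanged. Repeating this gives $D_{pq}(a,a)$, which is forbidden. The claim follows.

For a group homomorphism $\eta:\mathbb F\to\mathbb K$, define a structure $\mathfrak A_\eta$ on $A\times\mathbb K$. Unary predicates are inherited from the first coordinate, and
$$B((a,u),(b,v))\iff B(a,b)\text{ and }v=u\,\eta(g_{ab}).$$
Elements and adjacent pairs have the same quantifier-free types as their projections, including equality, and every edge lifts. So $\mathfrak A_\eta$ satisfies $\chi$. It satisfies (W1) because paths project to paths.

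It satisfies the original (W2) provided that, for $(p,q)\in I$, no path from $(a,p)$ to $(a,q)$ in $\mathfrak A$ has its value in $\ker\eta$. For the unrestricted problem, the claim lets us take $\eta$ to be the identity.

For the finite problem, $\mathfrak A$ is finite. Every step inside a strongly connected component lies on a cycle and is therefore reversible. Fix $a$ and $(p,q)\in I$. Group the paths from $(a,p)$ to $(a,q)$ by their sequence $e_1,\dots,e_k$ of steps between different components. There are finitely many such sequences.

Fix one sequence. In the $i$-th component visited, consider all walks from the entry configuration to the exit configuration that use the steps of this component in either direction. Their values form a coset $H_iw_i$. The subgroup $H_i$ is an image of the fundamental group of a finite graph, so it is finitely generated. Let $g_i$ be the value of $e_i$. Every path with the chosen sequence has its value in
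$$P=H_0w_0\,g_1\,H_1w_1\cdots g_k\,H_kw_k .$$
By reversibility, every member of $P$ is the value of a $D$-path from $(a,p)$ to $(a,q)$. Hence $1\notin P$.

Conjugating the subgroups, we can write $P=H'_0\cdots H'_k\,w$. Proposition 2, applied to $w^{-1}$, gives a homomorphism into a finite group whose kernel misses $P$. Let $\eta$ be the product of the finitely many homomorphisms obtained in this way. Then $\mathfrak A_\eta$ is a finite model of the old system. ∎

**Theorem 1.** *Satisfiability and finite satisfiability of walk systems are in ExpTime.*

*Proof.* By Lemmas 3 and 4, we may assume that there are no constants and that $I=\emptyset$.

We first replace equality by a reflexive predicate $\mathrm{Id}$. Whenever $\mathrm{Id}(x,y)$ holds, we require every atom in $x,y$ to keep its truth value when $y$ is replaced by $x$. Given a model of this system, delete all binary facts between distinct $\mathrm{Id}$-related elements. Then $\mathrm{Id}$ becomes equality, a lost witness $B(a,b)$ is replaced by $B(a,a)$, and all other requirements persist. So the replacement preserves (finite) satisfiability.

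Next add binary predicates $C_q$ and conjuncts $\forall x\exists z\,C_q(x,z)$. Intuitively, $z$ represents the configuration $(x,q)$. Define
$$\mathrm{mk}(z)=\bigvee_{q\text{ marked}}\exists x\,C_q(x,z),$$
$$\Box X(z)=\bigwedge_{p,q}\forall x\Big(C_p(x,z)\to\forall y\big(E_{pq}(x,y)\to\forall z'(C_q(y,z')\to X(z'))\big)\Big).$$
Let $\Rightarrow$ be the relation between $z$ and $z'$ over which $\Box$ quantifies. We assert that every element satisfies
$$\mu X.\nu Y.\big((\mathrm{mk}\wedge\Box X)\vee(\neg\mathrm{mk}\wedge\Box Y)\big).$$
This says that no infinite $\Rightarrow$-path meets $\mathrm{mk}$ infinitely often.

In a model of the resulting sentence, a choice of representatives maps steps to $\Rightarrow$ and preserves marks. So (W1) holds. Conversely, given a model of the system with domain $A$, take $|Q|$ disjoint copies of it on $A\times Q$, and put $C_q((a,r),(a,q))$ for all $a,q,r$. Then $\chi$ still holds, $\Rightarrow$ is exactly the original step relation, and $\mathrm{mk}$ gives the original marks.

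Finally, guard the outermost quantifiers by a non-empty unary predicate required to contain both ends of every binary fact. We obtain a guarded fixpoint sentence of width two and polynomial size, and Proposition 1 applies. ∎

## 6. Satisfiability and Containment

We can now state the classification. Call a problem **$\Sigma$-complete** if it is $\Sigma^1_2$-complete on arbitrary graphs and $\Sigma^0_1$-complete on finite graphs. Call it **$\Pi$-complete** if its complement is $\Sigma$-complete.

**Theorem 2.** *For filter-free documents over generalised RDF, and for every fragment, each problem below is complete for the class shown. The ExpTime entries hold on both finite and arbitrary graphs.*

| Semantics | Problem | Tame fragment | Tame fragment, positive documents | Other fragment, positive or arbitrary documents |
|---|---|---|---|---|
| cautious-partial, well-founded | satisfiability | ExpTime | ExpTime | $\Sigma$ |
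| | containment | ExpTime | ExpTime | $\Pi$ |
| cautious-total | satisfiability | $\Sigma$ | ExpTime | $\Sigma$ |
| | containment | $\Pi$ | ExpTime | $\Pi$ |
| brave-partial, brave-total | satisfiability | ExpTime | ExpTime | not classified here |
| | containment | $\Pi$ | ExpTime | $\Pi$ |

### 6.1. Decidability Results

A disjointness constraint forbids a cycle, and its negation demands one. This is the situation in dynamic logic with loops. There, Danecki [15] settled unrestricted satisfiability, and Bednarczyk and Swoboda [16] settled finite satisfiability when negated non-atomic loops have the form $\mathrm{loop}(\pi^+)$. We need arbitrary paths, constants and fixpoints, so we argue directly.

We put constraints in negation normal form. They are then built by $\wedge,\vee,\exists\pi,\forall\pi$ from names and *literals*, that is, the other atomic constraints and their negations. The *extended* $\mathsf{SZATD}$ language also allows $\mathrm{disj}(\pi,\pi')$ for two arbitrary paths, and tests $P?$ on free predicates inside paths. A test $\varphi?$ denotes the identity relation on the elements satisfying $\varphi$.

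**Lemma 5.** *Every $\mathsf{SZATD}$ fixpoint sentence can be transformed in polynomial time into an extended one without negated disjointness literals, preserving the existence of finite models and of countable models.*

*Proof.* Introduce a copy $R'$ of each relation name, and write $\pi'$ for the primed copy of $\pi$. Add a relation $J$ and a predicate $\mathrm{Old}$. For each literal $\delta=\neg\mathrm{disj}(\pi,R)$, add predicates $\mathrm{First}_\delta$ and $\mathrm{Last}_\delta$. Put
$$\hat R=J^-\cdot\Big(R'\cup\bigcup_{\delta=\neg\mathrm{disj}(\pi,R)}\mathrm{First}_\delta?\cdot\pi'\cdot\mathrm{Last}_\delta?\Big)\cdot J,\qquad 
\hat\delta=\exists J^-.(\mathrm{First}_\delta\wedge\exists\pi'.\mathrm{Last}_\delta).$$
In $\theta$ and the rules, replace each $\delta$ by $\hat\delta$. Replace all other occurrences of $R$ and $R^-$ by $\hat R$ and its converse. If $\hat\theta$ results from $\theta$, the new global constraint is
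$$(\mathrm{Old}\to\hat\theta)\wedge\exists J.\top\wedge\forall J.\mathrm{Old}\wedge\bigwedge_c(\{c\}\to\mathrm{Old}).$$
The relations $\hat R$ connect only old elements, and $\hat\delta$ contains no names. So the fixpoints on old elements do not depend on the values of the names elsewhere.

Take a model of the original sentence. Declare its elements old, and on them let $J$ be the identity and $R'=R$. For every $\delta=\neg\mathrm{disj}(\pi,R)$ and every $a_0$ satisfying it, choose a $\pi$-walk $a_0,\dots,a_n$ with $R(a_0,a_n)$. Add fresh elements $w_0,\dots,w_n$ carrying a primed copy of this walk, with $J(w_i,a_i)$, $\mathrm{First}_\delta(w_0)$ and $\mathrm{Last}_\delta(w_n)$. Each copy is a separate component for the primed relations. Hence $\hat R=R$, and $\hat\delta$ agrees with $\delta$ on old elements. This is a model of the new sentence.

Conversely, restrict a model of the new sentence to its old elements, and interpret $R$ as $\hat R$. Suppose that a walk $w_0,\dots,w_n$ witnesses $\hat\delta$ at $a_0$. For $i\ge1$, choose a $J$-successor $a_i$ of $w_i$. Then $a_0,\dots,a_n$ is a $\pi$-walk and $\hat R(a_0,a_n)$ holds. Thus $\hat\delta$ implies $\delta$. Since the literals $\delta$ occur positively, monotonicity shows that the original sentence holds.

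Both constructions preserve finiteness and countability. ∎

**Theorem 3.** *For fixpoint sentences in a tame fragment, the existence of a countable model and the existence of a finite model are decidable in ExpTime.*

*Proof.* For $\mathsf{SZATD}$, first apply Lemma 5. We construct in polynomial time a walk system whose models, restricted to the signature of $\Phi$, are exactly the models of $\Phi$. Theorem 1 then applies.

*States and moves.* The *main* states are the subformulae and names of $\Phi$, together with the states of a separate finite automaton for $\pi$ for each subformula $\exists\pi.\varphi$ or $\forall\pi.\varphi$. An automaton state stands for the same quantified formula, with $\pi$ replaced by the language accepted from that state. The *moves* lead:

- from a conjunction or disjunction to either operand, from a name to its body, and from a quantified formula to the initial state of its automaton, all at the same element;
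- from $(a,q)$ to $(b,q')$, if the automaton has a transition from $q$ to $q'$ whose letter relates $a$ to $b$;
- from $(a,q)$ to $(a,\varphi)$, if $q$ is final.

Disjunctions and states of $\exists$-automata are *existential*. The other main states are *universal*.

*The system.* Unary predicates designate some main configurations as *active*. The sentence $\chi$ says that:

- every configuration $(a,\theta)$ is active;
- every step between main states is a move and ends in an active configuration;
- every active existential configuration has such a step;
- every move from an active universal configuration is a step.

We mark the least names. For each $\exists$-automaton we also add a marked copy of its states, and require each step within the automaton to be repeated in the copy. By (W1), no path stays in an $\exists$-automaton forever.

It remains to make active literals true. This is immediate for $\top$, constants and free predicates.

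In $\mathsf{ZADE}$, every path is a disjunction of atoms $R(x,y)$, $R(y,x)$ and $x=y$. Equality and disjointness literals therefore give conjuncts of the first two forms of Definition 3. A negated literal asks for some $y$ satisfying a quantifier-free $\beta(x,y)$. For this we demand a successor in a fresh relation $B$ and assert $B(x,y)\to\beta$.

In extended $\mathsf{SZATD}$, only literals $\mathrm{disj}(\pi_1,\pi_2)$ remain. For each, add an unmarked automaton for $\pi_1$ followed by the converse of $\pi_2$, with a single final state $f$. Require all its transitions along edges and tests to be steps. Add a state $\iota$, with a step from $(a,\iota)$ to the initial state at $a$ whenever the literal is active at $a$. Put $(\iota,f)$ in $I$. Then (W2) makes the active literals true.

*Soundness.* Take a model of the system. By (W1), configurations have ordinal ranks that never increase along a step and that decrease along steps leaving a marked configuration. We show by induction on $\kappa$ that $\varphi$ holds at $a$ whenever $(a,\varphi)$ is active and has rank at most $\kappa$.

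For a least name, this follows from the induction hypothesis applied to its body. Let $\bar Y'$ be the valuation given by the active configurations $(a,Y)$ of rank at most $\kappa$. By structural induction, every active $(a,\varphi)$ of rank at most $\kappa$ is true under $(\bar X^*,\bar Y')$. In the case of $\exists\pi.\varphi$, this uses the fact that the steps eventually leave the automaton.

Applied to the bodies of the greatest names, this shows that $\bar Y'$ is a post-fixpoint. So $\bar Y'\subseteq\bar Y(\bar X^*)$, and monotonicity completes the induction. In particular, $\theta$ holds everywhere.

*Completeness.* Take a model of $\Phi$, and make exactly the true configurations active. Let $\bar X_\kappa$ be the transfinite approximations of $\bar X^*$, and put $v_\kappa=(\bar X_\kappa,\bar Y(\bar X_\kappa))$. The *stage* of a true configuration is the least $\kappa$ such that it is true under $v_\kappa$.

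At a true universal configuration, take all moves as steps. At a disjunction of stage $\kappa$, choose an operand true under $v_\kappa$. At an $\exists$-automaton configuration of stage $\kappa$, choose the first move of a shortest witness under $v_\kappa$. For the states that are not main, take only the required steps.

Stages never increase, and they decrease when a least name is unfolded. Within an $\exists$-automaton, the pair of stage and witness length decreases lexicographically. Thus (W1) holds. Condition (W2) holds because active literals are true. ∎

Together with Lemma 2, this proves all the ExpTime upper bounds of Theorem 2.

**Remark 1.** Uninterpreted filters are free predicates, so these bounds cover them. For interpreted filters, suppose as in [1, §6] that filters can be evaluated, and that for each Boolean combination of filters we can decide whether its extension is finite and, if so, list it. Add to $\theta$ that only the listed constants satisfy each finite combination, and add the filter values of all constants. A countable model then embeds into the terms with filters preserved. Decidability therefore persists, although we do not claim the same time bound.

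### 6.2. Undecidability Results

We first check that the $\Sigma$ and $\Pi$ entries are upper bounds.

**Lemma 6.** *Under all five semantics, satisfiability and non-containment are in $\Sigma^1_2$, and their finite versions are in $\Sigma^0_1$.*

*Proof.* Validity of a finite graph is decidable, which gives the second claim.

An arbitrary graph is coded by a set of natural numbers, and $\Theta$ is arithmetical in this code. It suffices to show that validity and invalidity are both $\Sigma^1_2$. Under Definition 1, they are Boolean combinations of $\Sigma^1_1$ conditions.

Well-founded validity says that there are a countable well-order and sets $T_\kappa,N_\kappa$ indexed by it, such that $N_\kappa\subseteq\Theta^-(T_{<\kappa},N_\kappa)$, $T_\kappa\subseteq\Theta^+(T_{<\kappa},N_\kappa)$, and the $T_\kappa$ cover the target pairs. Here $T_{<\kappa}$ is the union of the earlier sets. Invalidity says that some $T$ omits a target pair and includes $\Theta^+(T,N)$ for every $N\subseteq\Theta^-(T,N)$. Both conditions are $\Sigma^1_2$. ∎

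All our lower bounds use a common specification language. A *route* $w$ is a finite union of compositions of relation names, their inverses and base-language tests without shape names. The constraints $\exists w.\psi$ and $\forall w.\psi$ unfold into the base language by nesting.

**Definition 4.** A *specification* is a finite set of statements about a structure with a distinguished constant $o$. Each statement has one of three forms:

- $\mathrm{all}(\varphi)$: the constraint $\varphi$, which may use unary predicates but no shape names, holds at every element;
- $\mathrm{wf}(w)$: there is no infinite path along the route $w$;
- $\mathrm{fun}(R)$: every element has at most one $R$-successor.

A specification is of kind *basic* if all its constraints are in the base language. It is of kind $\mathsf{SE}$ or $\mathsf{TE}$ if its constraints lie in that fragment and it has no $\mathrm{fun}$ statements.

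The next proof uses the spy-point technique of hybrid logic [17]. Quantifying over sets by a shape $s\leftarrow s$ is taken from [5], and is analogous to the use of frame validity in modal logic [18].

**Lemma 7.** *The existence of a countable (finite) model of a specification $\Gamma$ reduces to the following problems on arbitrary (finite) graphs.*

1. *For basic $\Gamma$: cautious-total satisfiability, and non-containment of the empty document in a given one under either brave semantics. The documents are in the base language and have one recursive shape.*
2. *For $\Gamma$ of any of the three kinds: cautious and well-founded satisfiability, and brave non-containment, of positive documents. For basic $\Gamma$, the documents can be taken in $\mathsf C$ or in $\mathsf O'$. Otherwise they are in $\mathsf{SE}$ or $\mathsf{TE}$, according to the kind.*

*Proof.* Choose the constants to be integers, and encode each unary predicate $P$ as $\exists L_P.\top$ with $L_P$ fresh. For a fresh relation $U$, put $\mathrm{in}=\exists U^-.\{o\}$ and
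$$\xi_0=\bigwedge_c\exists U.\{c\}\ \wedge\ \forall U.\Big(\bigwedge_R(\forall R.\mathrm{in}\wedge\forall R^-.\mathrm{in})\wedge\bigwedge_{\mathrm{all}(\varphi)\in\Gamma}\varphi\Big),$$
where $c$ and $R$ range over the symbols of $\Gamma$, including $o$.

If $\xi_0$ holds at $o$, then the $U$-successors of $o$ include the constants and are closed under the relations of $\Gamma$ in both directions. Say that a graph *realises* $\Gamma$ if $\xi_0$ holds at $o$ and these successors form a model of $\Gamma$. Every countable (finite) model yields a (finite) realising graph: rename its elements as integers, encode the predicates by self-loops, and add $U$-edges from $o$ to all elements.

(1) Let
$$\xi=\xi_0\wedge\bigwedge_{\mathrm{fun}(R)\in\Gamma}\forall U.(\exists R.s\to\forall R.s)\wedge\bigwedge_{\mathrm{wf}(w)\in\Gamma}\big(\exists U.s\to\exists U.(s\wedge\forall w.\neg s)\big).$$
A graph realises $\Gamma$ iff $\xi$ holds at $o$ for every set $s$ of nodes. Consider a shape $s\leftarrow s$ without targets, and a shape $z$ with target $o$. The total supported assignments correspond exactly to the choices of $s$.

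With $z\leftarrow\xi$, a graph is cautious-total valid iff it realises $\Gamma$. With $z\leftarrow\neg\xi$, it is brave-total invalid iff it realises $\Gamma$. The latter also holds for the brave-partial semantics, because a constraint true under a partial choice of $s$ stays true under every total extension.

(2) Let $f_R$ be $\neg\exists^{\ge2}R.\top$ in $\mathsf C$, and $R\le R$ in $\mathsf O'$. Either constraint implies that there is at most one $R$-successor, and the converse holds in graphs with integer nodes. Put
$$\zeta=\xi_0\wedge\forall U.\Big(\bigwedge_{\mathrm{fun}(R)\in\Gamma}f_R\wedge\bigwedge_{\mathrm{wf}(w)\in\Gamma}x_w\Big).$$
Take the positive document with shapes $x_w\leftarrow\forall w.x_w$ and $z\leftarrow\zeta$, where $z$ targets $o$. In the least fixpoint, $x_w$ holds exactly at the nodes with no infinite $w$-path. By Lemma 1, under the cautious and well-founded semantics every valid graph realises $\Gamma$, and every realising graph with integer nodes is valid.

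For the brave semantics, use $y_w\leftarrow\exists w.y_w$ and $z\leftarrow\neg\zeta[x_w:=\neg y_w]$. This document is also positive. In the greatest fixpoint, $y_w$ holds exactly at the nodes with an infinite $w$-path. So its invalid graphs are exactly the valid graphs of the previous document. ∎

A document is satisfiable iff it is not contained in a fixed unsatisfiable one. Each lower bound for satisfiability therefore gives one for non-containment.

The same construction gives the ExpTime lower bounds. If $\Gamma$ consists of one statement $\mathrm{all}(\varphi)$ in $\mathcal{ALC}$, then the document $z\leftarrow\xi_0$ has polynomial size and no shape references, so all semantics agree on it. Satisfiability of such statements is ExpTime-hard and has the finite-model property [19].

We now show that each kind of specification can describe grids with access to entire rows and columns. For $1\le m,n\le\omega$, the structure $\mathbb G_{m,n}$ has *cells* $(i,j)$, column nodes $c_i$ and row nodes $r_j$, for $i<m$ and $j<n$. The predicate $\mathrm{Cell}$ marks the cells, and $o=(0,0)$. The relations $H$ and $V$ increment the first and second coordinate of a cell. The relations $\gamma$ and $\rho$ send $(i,j)$ to $c_i$ and $r_j$, respectively.

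**Lemma 8.** *There is a specification of each of the three kinds such that:*

1. *every $\mathbb G_{m,n}$ expands to a model;*
2. *every model admits a homomorphism $h$ from some $\mathbb G_{m,n}$, where $h(m-1,0)$ has no $H$-successor if $m<\omega$, and $h(0,n-1)$ has no $V$-successor if $n<\omega$.*

*Proof.* **Basic kind.** Bonatti and Peron [7] also obtain grids from functionality and fixpoints. Here we use well-foundedness to compare coordinates along two axes.

Write $(A_1,p_1)=(H,\gamma)$ and $(A_2,p_2)=(V,\rho)$. For $d=1,2$, take a relation $S_d$, a predicate $\mathrm{Num}_d$ and a constant $0_d$, and assert
$$\mathrm{fun}(S_d),\qquad\mathrm{wf}(S_d^-),\qquad\mathrm{all}(\mathrm{Num}_d\to\{0_d\}\vee\exists S_d^-.\mathrm{Num}_d).$$
The maximal $S_d$-path from $0_d$ is then unique, has no repetitions and contains $\mathrm{Num}_d$. We call it the $d$-th *axis* and number its points $0,1,\dots$. Next assert $\mathrm{fun}(A_d)$, $\mathrm{fun}(p_d)$ and
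$$\mathrm{all}(\{o\}\to\mathrm{Cell}\wedge\exists p_d.\{0_d\}),\qquad\mathrm{all}(\mathrm{Cell}\to\forall A_d.\mathrm{Cell}\wedge\exists p_d.\mathrm{Num}_d).$$
Every cell now has one coordinate on each axis.

Let $\mathrm{lt}^d_k(w)$ be the statement $\mathrm{wf}(w\cdot(S_d^-)^k\cup S_d^-)$. It implies that $v<u+k$ whenever $w$ leads from axis point $u$ to axis point $v$. Otherwise there would be a cycle $u\to v-k\to\dots\to u$.

Put $w_{de}=p_d^-\cdot A_e\cdot p_d$, and let $w_{de}^-$ be its converse. Assert $\mathrm{lt}^d_2(w_{dd})$ and $\mathrm{lt}^d_0(w_{dd}^-)$. For $e\ne d$, assert $\mathrm{lt}^d_1(w_{de})$ and $\mathrm{lt}^d_1(w_{de}^-)$. Then $H$ adds $(1,0)$ to the coordinates of a cell, and $V$ adds $(0,1)$. Finally assert
$$\mathrm{all}(\mathrm{Cell}\wedge\neg\exists\gamma.\{0_1\}\to\exists H^-.\mathrm{Cell}),\qquad\mathrm{all}(\mathrm{Cell}\wedge\exists\gamma.\{0_1\}\wedge\neg\{o\}\to\exists V^-.\mathrm{Cell}),$$
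$$\mathrm{all}\big(\mathrm{Cell}\to(\exists A_d.\top\leftrightarrow\exists p_d.\exists S_d.\top)\big).$$

The only cell with coordinates $(0,0)$ is $o$. A cell at $(0,j+1)$ has a $V$-predecessor at $(0,j)$, and a cell at $(i+1,j)$ has an $H$-predecessor at $(i,j)$. By induction and functionality, a cell is determined by its coordinates. By the last statement, all pairs of axis points occur as coordinates. This gives (2), with $m$ and $n$ the lengths of the axes.

For (1), use the column and row nodes as the axes. Every route declared well-founded then strictly decreases the index.

**Kinds $\mathsf{SE}$ and $\mathsf{TE}$.** The statement
$$\mathrm{all}\big((\alpha\to\mathrm{eq}(\pi,R))\wedge(\neg\alpha\to\forall R.\bot)\big)$$
defines a fresh name $R$ as $\alpha?\cdot\pi$. Let $u$ be a name or an inverse name. By first naming $\beta?\cdot u^-$ and then restricting its inverse, we can name $\alpha?\cdot u\cdot\beta?$.

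For pairwise disjoint predicates $\alpha,\beta,\delta$, we can also name the relation
$$[\alpha,u,\beta,v,\delta]=\alpha?\cdot u\cdot\beta?\cdot v\cdot\delta? .$$
Indeed, let $R_1$ and $R_2$ name $\alpha?\cdot u\cdot\beta?$ and $\beta?\cdot v\cdot\delta?$. In $\mathsf{SE}$, name $R_1\cdot R_2$. In $\mathsf{TE}$, the statement
$$\mathrm{all}\big((\alpha\to\mathrm{eq}(R_1,K))\wedge(\neg\alpha\to\mathrm{eq}(R_2,K))\big)$$
defines $K=R_1\cup R_2$. Name $K^*$ and restrict it to $\alpha\times\delta$. By disjointness, the result is $R_1\cdot R_2$.

Take pairwise disjoint predicates $\mathrm{Col}$, $\mathrm{Row}$ and $P_{ab}$ for $a,b\in\mathbb Z_2$, with $\mathrm{Cell}$ the union of the $P_{ab}$. Assert the following at all elements:
$$\{o\}\to P_{00},\qquad P_{ab}\to\forall H.P_{a+1,b}\wedge\forall V.P_{a,b+1}\wedge\exists\gamma.\mathrm{Col}\wedge\exists\rho.\mathrm{Row},$$
$$\mathrm{eq}\big([P_{a+1,b},H^-,P_{ab},V,P_{a,b+1}],\ [P_{a+1,b},V,P_{a+1,b+1},H^-,P_{a,b+1}]\big),\tag{2}$$
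$$P_{a+1,b}\wedge\exists H^-.\top\to\mathrm{eq}\big([P_{a+1,b},H^-,P_{ab},\rho,\mathrm{Row}],\rho\big),\tag{3}$$
$$P_{a,b+1}\wedge\exists V^-.\top\to\mathrm{eq}\big([P_{a,b+1},V^-,P_{ab},\gamma,\mathrm{Col}],\gamma\big).\tag{4}$$
These hold in $\mathbb G_{m,n}$ when cells are coloured by the parities of their coordinates.

In any model, choose a maximal $H$-path and a maximal $V$-path from $o$, with repetitions allowed. They determine $m$, $n$ and the values $h(i,0)$ and $h(0,j)$. Inductively, (2) supplies $h(i+1,j+1)$ as a $V$-successor of $h(i+1,j)$ that is also an $H$-successor of $h(i,j+1)$.

Let $h(r_j)$ be a $\rho$-successor of $h(0,j)$ in $\mathrm{Row}$. By (3), it is a $\rho$-successor of every $h(i,j)$. Columns are treated in the same way using (4). ∎

A *tiling system* has a finite set of tiles, horizontal and vertical matching relations, and an initial tile. A *tiling* of $m\times n$ respects the matching relations and has the initial tile at $(0,0)$.

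**Lemma 9.**

1. *The following problem is $\Sigma^0_1$-hard. Given a tiling system and tiles $t_1,t_2$, does some finite $m\times n$ have a tiling with $t_1$ at $(m-1,0)$ and $t_2$ at $(0,n-1)$?*
2. *The following problem is $\Sigma^1_2$-hard. Given a tiling system and sets of tiles $\mathrm{Src}$ and $\mathrm{Tgt}$, is there a tiling of $\omega\times\omega$ with no infinite chain $i_0\leadsto i_1\leadsto\cdots$? Here $i\leadsto i'$ means that, for some $j$, the tile at $(i,j)$ is in $\mathrm{Src}$ and the tile at $(i',j)$ is in $\mathrm{Tgt}$.*

*Proof.* We use the standard encoding of runs of a Turing machine on a blank one-way tape, in which the tile at $(i,j)$ records tape cell $i$ at time $j$ (see [20]).

For (1), let $t_1$ be a wall tile that is repeated upwards and that the head cannot cross. Let $t_2$ record halting at the leftmost cell. A suitable tiling exists iff the machine halts there.

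For (2), let $L$ be a $\Sigma^1_2$ set. By Kleene's normal form [21], there is an oracle algorithm that, for every $e\in\mathbb N$ and every $A\subseteq\mathbb N$, decides a tree $T_{e,A}\subseteq\mathbb N^{<\omega}$, such that $e\in L$ iff $T_{e,A}$ has no infinite branch for some $A$.

Given $e$, build a non-deterministic machine that runs through all non-empty sequences $uk$, with $u\in\mathbb N^{<\omega}$ and $k\in\mathbb N$. It tests whether $uk\in T_{e,A}$, guessing and storing each bit of $A$ when it is first needed. If the test succeeds, it writes a source mark in the tape cell numbered by the code of $u$, and a target mark in the cell numbered by the code of $uk$. These marks are on a separate track, and both are erased before the machine continues.

Every run is infinite and agrees with some oracle, and every oracle gives a run. Let $\mathrm{Src}$ and $\mathrm{Tgt}$ be the tiles that show the respective marks. In the tiling of a run, $\leadsto$ is exactly the coded child relation of $T_{e,A}$. ∎

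**Theorem 4.** *All $\Sigma$ and $\Pi$ entries of Theorem 2 hold. Those for tame fragments hold already in the base language with one recursive shape.*

*Proof.* Membership is Lemma 6.

For hardness, fix a kind of specification and take the grid specification of Lemma 8. Add a unary predicate for each tile. Add $\mathrm{all}$-statements saying that every cell has exactly one tile, that tiles match along $H$ and $V$, and that $o$ has the initial tile. The homomorphism $h$ pulls any model back to a tiling.

For the problem of Lemma 9(2), add
$$\mathrm{all}(\mathrm{Cell}\to\exists H.\top\wedge\exists V.\top),\qquad\mathrm{wf}(\gamma^-\cdot\mathrm{Src}?\cdot\rho\cdot\rho^-\cdot\mathrm{Tgt}?\cdot\gamma).$$
In a tiled $\mathbb G_{\omega,\omega}$, this route is exactly $\leadsto$ on the column nodes, so a solution gives a countable model. Conversely, in any model we have $m=n=\omega$, and $h$ would map an infinite $\leadsto$-chain to an infinite path along the route. So the existence of a countable model is $\Sigma^1_2$-hard.

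For the problem of Lemma 9(1), add instead $\mathrm{wf}(H)$ and $\mathrm{wf}(V)$, and assert everywhere
$$\{o\}\to B_1\wedge B_2,\qquad B_1\to\forall H.B_1\wedge(\exists H.\top\vee t_1),\qquad B_2\to\forall V.B_2\wedge(\exists V.\top\vee t_2).$$
A solution gives a finite model, with $B_1$ the bottom row and $B_2$ the left column. In any model, $m$ and $n$ are finite and the two corners carry the required tiles. So the existence of a finite model is $\Sigma^0_1$-hard.

Lemma 7(1) now gives the lower bounds for the base language, and hence for every fragment. A fragment that is not tame contains $\mathsf C$, $\mathsf O'$ or $\mathsf O$, or else contains $\mathsf E$ together with $\mathsf S$ or $\mathsf T$. Since $\mathsf O$ subsumes $\mathsf O'$, Lemma 7(2) gives the remaining lower bounds. ∎

This completes the proof of Theorem 2.

## 7. Conclusion

We have determined the complexity of containment and cautious satisfiability for recursive, filter-free SHACL over generalised RDF, in every fragment considered in [1]. Each problem is either ExpTime-complete or as hard as its definition allows, and the boundary is the same on finite and arbitrary graphs. Under the cautious-partial and well-founded semantics, the maximal decidable fragments are $\mathsf{SZATD}$ and $\mathsf{ZADE}$. Under the other three semantics, the same boundary holds for positive documents, while one recursive shape used with both polarities makes the base language undecidable.

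Two questions remain. Our lower bounds for the order features use literals in subject position, so they do not settle those fragments on standard RDF graphs. The exact complexity of the tame fragments with interpreted filters is also not determined here.
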